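# Physics-Informed B-Spline Networks Regularize Themselves

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for physics-informed learning usually require a stability estimate for the partial differential equation (PDE), an added regularizer, or a derivative bound on the trained model. We show that none of these is needed when the output is a B-spline. For a large class of nonlinear PDE systems of any order and type, the plain physics loss of a spline of degree $d$ controls its discrete Sobolev seminorm of order $d+1$. A fixed number of collocation points per cell suffices. Consequently, if the problem has a unique, sufficiently smooth solution, then loss minimizers converge to it, even when the problem is ill-posed. When there are many solutions, minimizers of the integrated loss select those that minimize an explicit energy, whose weights are Bernoulli numbers. For linear problems, the unregularized method attains the minimax error up to a constant. The smoothness requirement is sharp: for severely ill-posed problems, minimizers diverge for generic solutions in $H^\sigma$ whenever $\sigma<d+1$. As applications, we prove convergence of Navier–Stokes reconstruction from interior velocity data alone, and we compute what the method learns when an inflow condition is omitted.

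## 1 Introduction

Physics-informed learning fits a function to data while penalizing the residual of a PDE (Raissi et al., 2019). The same loss can be written down for any equation and any data, including problems with missing boundary conditions. Wang et al. (2026) introduced physics-informed deep B-spline networks (PI-BSNet), in which a network maps the parameters of a PDE to the control points of a spline. They suggest that uniqueness of the solution, together with a vanishing loss, should be enough for the method to learn the solution. Their error bound is narrower. It concerns elliptic and parabolic equations, and it assumes Lipschitz bounds on the trained output and its residual.

There is a real obstacle to the general principle. A spline rarely has zero loss, and a small loss does not imply a small error. For example, a harmonic function on the unit square is determined by its values on an interior disk. Adding $e^{k(x_1-1)}\cos kx_2$ changes it by $1$ in the supremum norm, at an exponentially small cost in the loss. Existing theory excludes such perturbations by assuming stability or by penalizing derivatives.

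**Contribution.** We show that for splines the derivative penalty is already contained in the physics loss. Consider a cubic spline $v$ and the residual $r=v''-v$. At each knot, $r'$ jumps by exactly the jump of $v'''$. A small piecewise cubic cannot have large kinks, so a small residual forces small jumps of $v'''$. We prove this mechanism for nonlinear systems, with no smallness condition (Theorem 4.2), and develop four consequences.

1. **Uniqueness implies convergence**, with no stability estimate and no added penalty (Theorem 4.5 and Corollary 4.6).
2. **The implicit bias is explicit.** The rescaled loss converges to a Sobolev energy on the set of solutions (Theorem 4.7).
3. **The error is minimax optimal** for linear problems, in all continuous error seminorms at once (Theorem 4.8).
4. **The regularity threshold is sharp** (Theorem 4.9).

We know of no earlier convergence theorem for an unregularized physics loss that covers nonlinear and ill-posed equations of arbitrary type.

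## 2 Related Work

**Convergence of physics-informed learning.** Shin et al. (2020) and Doumèche et al. (2023) prove convergence for linear equations using Hölder and Sobolev regularization, respectively. Mishra and Molinaro (2022) treat ill-posed problems through conditional stability, with bounds that involve norms of the trained network. Ling et al. (2026) impose inverse inequalities on the residual as constraints, for linear elliptic problems. Qiu et al. (2026) treat nonlinear equations near a solution whose linearization is stable. For splines, Paszyński and Służalec (2026) assume stability and a sampling inequality. Esteve-Yagüe et al. (2026) give examples in which residual minimization fails.

**Ill-posed problems.** Tikhonov (1943) observed that uniqueness gives continuous dependence on compact sets. Our task is to obtain the compactness from the loss. Discretization can act as regularization (Natterer, 1977), but least-squares projections can diverge even for exact data (Seidman, 1980). Burman et al. (2023) obtain optimal rates for harmonic continuation using jump and Tikhonov penalties. Dahmen et al. (2022) analyze regularized least squares for linear, conditionally stable problems. Closest in spirit are the lowest-order schemes of Burman and Lu (2024) for Poisson's equation, in which the regularizer can be omitted. Our minimax benchmark is the usual one in optimal recovery (Micchelli and Rivlin, 1977).

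**Splines and inverse inequalities.** Jumps of the top derivative appear in saturation theorems (Butler and Richards, 1972). On uniform knots they are differences of control points, of the kind penalized by Eilers and Marx (1996). The Bernoulli constant in spline approximation is classical (Blu and Unser, 1999). Griffiths (1997) identified the condition that a Galerkin method imposes implicitly when an outflow condition is dropped. Lemma A.1 is a Bernstein inequality for analytic families, in the tradition of Fefferman and Narasimhan (1996) and Roytwarf and Yomdin (1997). Lemma A.3 is modeled on the enriching operators of finite element analysis (Brenner, 1996).

## 3 Method

### 3.1 Problem Formulation

Let $\Omega=[a_1,b_1]\times\dots\times[a_n,b_n]$. Time, if present, is one of the coordinates. Fix orders $m_i\ge1$ and set
$$I=\Big\{\beta\in\mathbb N_0^n:\sum_i\beta_i/m_i\le1\Big\},\qquad Ds=(\partial^\beta s)_{\beta\in I}.$$
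Thus $m=(2,2)$ for Laplace's equation in the plane, and $m=(2,1)$ for the heat equation on an interval. For a vector $k$ of positive integers, $H^k$ is the space of $w\in L^2(\Omega)$ with $\partial_i^{k_i}w\in L^2(\Omega)$ for all $i$. An unmarked norm of a function is the $L^2$ norm.

We seek $s:\Omega\to\mathbb R^N$ such that
$$\mathcal F(s):=F(x,Ds)=f\ \text{ in }\Omega,\qquad s=g\ \text{ on }\Gamma,\qquad \mathcal Bs=y.\tag{1}$$
Here $F$ takes values in $\mathbb R^M$, the set $\Gamma$ is a possibly empty union of faces, and $g$ is continuous. The observation operator $\mathcal B$ is a compact linear map from $H^m$ to a Hilbert space $Y$. It can record, for example, values on a subdomain in $L^2$, or finitely many point values if $\sum_i1/m_i<2$.

The leading coefficient in direction $i$ is the $M\times N$ matrix
$$A_i(x,z)=\partial F(x,z)/\partial z_{m_ie_i}.$$

### 3.2 B-Spline Spaces

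We use tensor-product splines of degree $d_i$ and class $C^{d_i-1}$ in $x_i$, on clamped knots with uniform spacing $h_i$. Throughout,
$$q_i:=d_i+1-m_i\ge2,\qquad\sum_i1/q_i<2.\tag{2}$$
Cubic splines satisfy (2) for second-order equations in up to three variables, and for parabolic equations in three space dimensions.

All limits are taken along a sequence of meshes that is *balanced*, meaning that
$$\varepsilon\to0,\qquad h_i^{q_i}/\varepsilon\to\gamma_i\in(0,\infty).\tag{3}$$
The parameter $\varepsilon$ is the size of the truncation error, and (3) says that each direction contributes comparably to it.

Let $\Sigma_i$ be the union of the interior knot hyperplanes normal to $e_i$, and let $[\cdot]$ denote the jump across them. Define
$$J_i(v)=h_i^{-1}\int_{\Sigma_i}\big|[\partial_i^{d_i}v]\big|^2,\qquad J=\sum_iJ_i .$$
Since $\partial_i^{d_i}v$ is piecewise constant in $x_i$, the quantity $J_i(v)$ is a difference-quotient version of $\|\partial_i^{d_i+1}v\|^2$.

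We also fix a standard quasi-interpolant $\Pi$. In one variable, take the leftmost cell in the support of the $j$th B-spline. Interpolate $w$ by a polynomial of degree $d$ at $d+1$ equispaced *nodes* of that cell, including its endpoints. The $j$th control point of $\Pi w$ is the $j$th B-spline coefficient of this polynomial. In several variables, take tensor products. Then $\Pi$ reproduces splines, and the trace of $\Pi w$ on a face depends only on the trace of $w$. In particular, $\Pi g$ is defined on $\Gamma$.

The relevant function spaces are
$$W=H^{d+1},\qquad X=\{w:\partial^\beta w\in H^q\text{ for all }\beta\in I\}\subset W.$$
We call the degrees *proportional* if $(d_i+1)/m_i$ does not depend on $i$. In that case $X=W$. This includes equal orders with equal degrees.

### 3.3 Physics-Informed B-Spline Networks

Let $\mathcal K$ be either $\mathbb R^N$ or a compact box in $\mathbb R^N$. The second case corresponds to a bounded output layer. The admissible set $V_h$ consists of the splines with control points in $\mathcal K$ that equal $\Pi g$ on $\Gamma$. By the convex hull property, they take values in $\mathcal K$. A PI-BSNet maps the parameters of (1) to an element of $V_h$ by predicting the unassigned control points.

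Let $Q=[0,1]^n$, and write each cell as $K=x_K+hQ$ with coordinatewise multiplication. The loss is
$$\mathcal L(v)=\mathcal L_p(v)+\|\mathcal Bv-y\|_Y^2,\qquad \mathcal L_p(v)=\sum_K|K|\int_Q|\mathcal F(v)-f|^2(x_K+h\xi)\,d\nu(\xi).\tag{4}$$
The measure $\nu$ is either Lebesgue measure (the *integrated loss*) or the uniform probability on a fixed finite subset of $Q$ (the *collocation loss*). Fixed loss weights can be absorbed into $Y$.

Finally, let $\mathcal S$ be the set of solutions of (1) in $W$ with values in $\mathcal K$. Let $\mathcal S_0\subset\mathcal S$ consist of those in $X$ with values in the interior of $\mathcal K$. For proportional degrees and $\mathcal K=\mathbb R^N$, the two sets coincide.

## 4 Theoretical Analysis

This section states the results. The theorems are proved in Appendix A, and the supporting lemmas in Appendix B.

### 4.1 The Hidden Regularizer

**Assumption 4.1.** The function $F$ is a polynomial in the variables $z_\beta$, $\beta\ne0$, with coefficients that are real analytic in $(x,z_0)$ near $\Omega\times\mathcal K$. If $\mathcal K=\mathbb R^N$, it is also a polynomial in $z_0$. The forcing $f$ belongs to $H^q$.

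**Theorem 4.2.** *Under Assumption 4.1 there is $\eta_0>0$ with the following property. Suppose that $\nu$ is Lebesgue measure, or that its support is $\eta_0$-dense in $Q$. Then every spline $v$ with control points in $\mathcal K$ satisfies*
$$\|\mathcal F(v)-f\|^2+\sum_ih_i^{2q_i-1}\int_{\Sigma_i}\big|A_i(x,Dv)[\partial_i^{d_i}v]\big|^2\le C\Big(\mathcal L_p(v)+\sum_ih_i^{2q_i}\|\partial_i^{q_i}f\|^2\Big).\tag{5}$$
*Neither $\eta_0$ nor $C$ depends on $v$, $f$ or $h_1,\dots,h_n$.*

Although $F$ is nonlinear, (5) requires no bound on the derivatives of $v$. From now on $\nu$ is as in this theorem, so the number of collocation points is proportional to the number of control points.

### 4.2 Convergence Without Stability

**Assumption 4.3.** The knot hyperplanes are noncharacteristic: there is $c>0$ with $|A_i(x,z)\zeta|\ge c|\zeta|$ for all $i$, $x$, $\zeta$ and all $z$ with $z_0\in\mathcal K$.

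**Assumption 4.4.** Let $\mathcal Q_d$ be the $\mathbb R^N$-valued polynomials of degree at most $d_i$ in each $x_i$. One of the following holds.

- (a) $\mathcal K$ is compact.
- (b) No nonzero $\pi\in\mathcal Q_d$ satisfies $\pi|_\Gamma=0$ and $\mathcal B\pi=0$.
- (c) $\mathcal F$ is linear, and no nonzero $\pi\in\mathcal Q_d$ satisfies $\mathcal F\pi=0$, $\pi|_\Gamma=0$ and $\mathcal B\pi=0$.

Assumption 4.3 places no condition on signs. It holds for Laplace's equation, the wave equation, and the heat equation in either time direction. It also holds for the viscous Burgers, Allen–Cahn, Korteweg–de Vries and polynomial nonlinear Schrödinger equations. Under it, (5) gives
$$\varepsilon^2J(v)\le C\big(\mathcal L_p(v)+\varepsilon^2\|f\|_{H^q}^2\big).\tag{6}$$
Assumption 4.4 serves only to control the finite-dimensional space $\mathcal Q_d$, on which $J$ vanishes. Case (b) holds whenever the solution is observed on an open set.

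**Theorem 4.5.** *Let Assumptions 4.1, 4.3 and 4.4 hold.*

1. *If $\mathcal S_0\neq\emptyset$, then $\inf_{V_h}\mathcal L=O(\varepsilon^2)$.*
2. *Every sequence $v_h\in V_h$ with $\mathcal L(v_h)=O(\varepsilon^2)$ is precompact in $H^d$, and all its limit points belong to $\mathcal S$.*

*In particular, suppose that $\mathcal S=\mathcal S_0=\{s\}$. Then every sequence with $\mathcal L(v_h)\le\inf_{V_h}\mathcal L+O(\varepsilon^2)$ converges to $s$ in $H^d$, and hence uniformly.*

The conclusion survives noise of size $O(\varepsilon)$ in $y$ and $f$, measured as in (4), because such noise changes $\sqrt{\mathcal L}$ by $O(\varepsilon)$. For proportional degrees and $\mathcal K=\mathbb R^N$, the theorem also characterizes solvability: (1) has a solution in $W$ if and only if $\inf_{V_h}\mathcal L=O(\varepsilon^2)$.

Now let (1) depend on a parameter $\mu$ in a compact subset of a Euclidean space, with $\Omega$, $\Gamma$, $\mathcal B$ and $\mathcal K$ fixed.

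**Corollary 4.6.** *Suppose that Assumption 4.1 holds with coefficients jointly analytic in $(x,z_0,\mu)$. Suppose that for each $\mu$, Assumptions 4.3 and 4.4 hold and $\mathcal S=\mathcal S_0=\{s_\mu\}$, where $\mu\mapsto s_\mu\in X$ is continuous. Let $\mu$ have any probability law. Then there are PI-BSNets $G_h$ with $\mathbb E\,\mathcal L_\mu(G_h(\mu))=O(\varepsilon^2)$. For every such sequence, $\|G_h(\mu)-s_\mu\|_{H^d}\to0$ in probability.*

### 4.3 Which Solution Is Selected

With $\mathsf B_k$ denoting the Bernoulli numbers, define
$$\mathcal E(s)=\sum_i\gamma_i^2\kappa_i\int_\Omega\big|A_i(x,Ds)\,\partial_i^{d_i+1}s\big|^2,\qquad\kappa_i=\frac{|\mathsf B_{2q_i}|}{(2q_i)!}.\tag{7}$$

**Theorem 4.7.** *Let Assumptions 4.1, 4.3 and 4.4 hold, and use the integrated loss. Suppose that $\mathcal F$ is linear or the degrees are proportional. Suppose also that $\mathcal E_*:=\inf_{\mathcal S}\mathcal E$ equals $\inf_{\mathcal S_0}\mathcal E$, where $\inf\emptyset=\infty$. Then*
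$$\lim\varepsilon^{-2}\inf_{V_h}\mathcal L=\mathcal E_* .$$
*If $\mathcal E_*<\infty$ and $\mathcal L(v_h)\le\inf_{V_h}\mathcal L+o(\varepsilon^2)$, then $(v_h)$ is precompact in $H^d$, and every limit point minimizes $\mathcal E$ over $\mathcal S$. If moreover $\mathcal F$ is linear and $\mathcal K=\mathbb R^N$, this minimizer is unique.*

The hypothesis on the two infima is automatic when $\mathcal S=\mathcal S_0$. For example, cubic splines on a square grid select, among the harmonic functions that fit the data, the one minimizing $\int(\partial_1^4s)^2+(\partial_2^4s)^2$. The minimal loss is asymptotically $h^4/720$ times this integral.

### 4.4 Optimal Error and the Sharp Threshold

In this subsection $\mathcal F$ is linear, $\mathcal K=\mathbb R^N$, the degrees are proportional, and the loss is integrated. We take $\Gamma=\emptyset$, so any boundary data are part of $\mathcal B$. Assumptions 4.1, 4.3 and 4.4 remain in force, except that $f$ may be any $L^2$ function.

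Write $Tw=(\mathcal Fw,\mathcal Bw)\in L^2\times Y$. For data $z=(f,y)$, let $R_hz$ be the spline minimizing $\|Tv-z\|$. It is unique for small $\varepsilon$. Given a nonzero continuous seminorm $|\cdot|_Z$ on $H^m$, put
$$\omega(\varepsilon)=\sup\{|w|_Z:\|w\|_W\le1,\ \|Tw\|\le\varepsilon\}.$$

**Theorem 4.8.** *For small $\varepsilon$,*
$$\sup\{|R_hz-s|_Z:\|s\|_W\le1,\ \|z-Ts\|\le\varepsilon\}\le C\,\omega(\varepsilon).$$
*For every reconstruction map in place of $R_h$, the same supremum is at least $\omega(\varepsilon)$.*

Thus it is enough to match the mesh to the noise level. Any conditional stability estimate $|w|_Z\le C\|Tw\|^\theta\|w\|_W^{1-\theta}$ gives the rate $\varepsilon^\theta$, although the method does not use the estimate.

Call the problem *severely ill-posed* if there are $w_k\in W$ with $\|w_k\|=1$ and $\|Tw_k\|\,\|w_k\|_W^r\to0$ for every $r>0$. Harmonic continuation from an interior subdomain is an example, as the functions in Section 1 show.

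**Theorem 4.9.** *Let all orders equal $m$ and all degrees equal $d$, and let the mesh have $\ell$ cells in each direction. If the problem is severely ill-posed and $m\le\sigma<d+1$, then*
$$\limsup_{\ell\to\infty}\|R_hTs\|=\infty$$
*for all $s$ in a dense $G_\delta$ subset of the Sobolev space $H^\sigma(\Omega)$.*

The data here are exact, and the solution may be unique. So the space $H^{d+1}$ in Theorem 4.5 cannot be replaced by any of these larger spaces. In particular, raising the degree can destroy convergence. For Poisson's equation in the plane with interior observations, cubic splines converge for every $H^4$ solution, whereas quartic splines diverge for a generic one.

## 5 Examples

### 5.1 Advection Without an Inflow Condition

Wang et al. (2026, Section 5.2) consider $\partial_ts+u\,\partial_xs=0$ on $[0,1]\times[0,2]$ with $u>0$. They state a smooth initial condition $s_0$ and no inflow condition. The equation then leaves $s$ undetermined in the region $x<ut$.

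**Corollary 5.1.** *Use degree $d\ge2$ in both variables, assign the initial control points, and minimize the integrated physics loss with no data term. The minimizers converge uniformly to $U(x-ut)$, where*
$$U(\xi)=s_0(\xi)\quad(\xi\ge0),\qquad U(\xi)=\sum_{k=0}^d\frac{s_0^{(k)}(0)}{k!}\,\xi^k\quad(\xi<0).$$

The method therefore supplies the missing inflow by Taylor extrapolation, with the same degree as the spline.

### 5.2 Flow Reconstruction From Interior Data

Let $G$ be a box in $\mathbb R^2$ or $\mathbb R^3$, and let $\Omega=G\times[0,t_1]$. Consider the velocity $w$ and pressure $p$ in
$$\partial_tw+(w\cdot\nabla)w+\nabla p-\mathrm{Re}^{-1}\Delta w=0,\qquad\operatorname{div}w=0.$$
We observe only $w$, in $L^2(O\times(0,t_1))$, where $O\subset G$ is any nonempty open set. There are no initial conditions, boundary conditions or bounds on the control points. Take $m=(2,\dots,2,1)$. Cubic splines satisfy (2).

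**Corollary 5.2.** *Suppose that the data come from a solution $(w^*,p^*)\in X$, at any fixed Reynolds number. If $\mathcal L(w_h,p_h)\le\inf\mathcal L+O(\varepsilon^2)$, then $w_h\to w^*$ in $H^d$ and uniformly on all of $\Omega$, and $\nabla p_h\to\nabla p^*$ in $L^2$.*

The pressure violates Assumption 4.3, but Theorem 4.2 still controls the velocity, and this is enough.

## 6 Discussions

**Role of the knots.** The regularization comes from the limited smoothness of splines, and our argument has no analogue for global polynomials. Some condition like Assumption 4.3 is necessary for (6). For $\partial_1\partial_2s=0$, every spline depending only on $x_1$ has zero residual.

**Optimization and sampling.** The theorems concern outputs whose loss is close to the minimum. For a fixed linear problem these can be found by linear least squares. We do not prove that gradient descent finds them in general, and Corollary 4.6 concerns the expected loss over parameters. Our proof gives no numerical value for $\eta_0$ when $F$ is a general analytic function.

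**Rough solutions.** Shocks and incompatible corner data are not covered. This excludes the recovery-probability example of Wang et al. (2026). Theorem 4.9 shows that a convergence theorem for rough solutions must use more than uniqueness.

## 7 Conclusion

The physics loss of a B-spline contains a Sobolev penalty whose weight is the squared truncation error. This penalty turns uniqueness into convergence, determines the limit when uniqueness fails, and gives minimax recovery for linear problems. Extending the analysis to graded knots and singular solutions is a natural next step.

## A Proof of Theorems

### A.1 Preliminaries

We use the following standard facts on boxes; see Besov et al. (1978) for the embeddings. Fact (S3) follows from the one-dimensional Gagliardo–Nirenberg inequality on coordinate lines.

- **(S1)** $\partial^\beta:H^k\to L^2$ is bounded if $\sum_i\beta_i/k_i\le1$, and the embedding $H^k\subset L^2$ is compact. The first statement gives $X=W$ for proportional degrees.
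- **(S2)** If $\sum_i1/k_i<2$, the embedding $H^k\subset C(\Omega)$ is compact. Moreover, $\inf_\pi\|w-\pi\|_{H^k}\le C\sum_i\|\partial_i^{k_i}w\|$, where $\pi$ ranges over polynomials of degree less than $k_i$ in each $x_i$.
- **(S3)** $\|ww'\|_{H^q}\le C(\|w\|_\infty\|w'\|_{H^q}+\|w'\|_\infty\|w\|_{H^q})$, and composition with a smooth function preserves bounded subsets of $H^q$.
- **(S4)** Polynomials are dense in $H^k$ and in $X$.

Put $\|w\|_*^2=\sum_K|K|\,\|w\|_{L^\infty(K)}^2$. This dominates both $\|w\|^2$ and its collocation version.

Let $\psi_k$ be the $1$-periodic extension of the $k$th Bernoulli polynomial divided by $k!$. For $k\ge2$ it has mean zero and is of class $C^{k-2}$, and
$$\psi_k'=\psi_{k-1},\qquad\int_0^1\psi_k^2=(-1)^{k+1}\psi_{2k}(0)=\frac{|\mathsf B_{2k}|}{(2k)!}.$$
Set $\Psi_i(x)=\psi_{q_i}((x_i-a_i)/h_i)$. Periodic averaging gives, for fixed $\varphi_i\in L^2$,
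$$\Big\|\sum_i\varphi_i\Psi_i\Big\|^2\to\sum_i\kappa_i\|\varphi_i\|^2.\tag{8}$$

The next four lemmas are proved in Appendix B.

**Lemma A.1.** *Let $\Lambda$ be a compact subset of a Euclidean space, and let $(\xi,\lambda)\mapsto R_\lambda(\xi)\in\mathbb R^M$ be real analytic near $Q\times\Lambda$. For each $k$ there is $C$ such that $\|R_\lambda\|_{C^k(Q)}\le C\|R_\lambda\|_{L^2(Q)}$ for all $\lambda\in\Lambda$.*

**Lemma A.2.** *For $w\in X$ and $\beta\in I$, on any mesh,*
$$\|\partial^\beta(w-\Pi w)\|_*\le C\sum_ih_i^{q_i}\|\partial_i^{q_i}\partial^\beta w\|.\tag{9}$$
*For $\beta=0$, this also holds for $w\in H^q$ and the quasi-interpolant of degrees $q_i$. Along balanced meshes, $\|D(w-\Pi w)\|_\infty\le C\varepsilon^\vartheta\|w\|_X$ for some $\vartheta>0$. Moreover, with errors $o(1)$ in $L^2$,*
$$\varepsilon^{-1}\partial^\beta(w-\Pi w)=\begin{cases}\gamma_i\Psi_i\,\partial_i^{d_i+1}w+o(1)&\text{if }\beta=m_ie_i,\\ o(1)&\text{if }\beta_j<m_j\text{ for all }j.\end{cases}\tag{10}$$

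**Lemma A.3.** *There is a linear map $E$ from splines to $W$ with $\Pi Ev=v$ and $\|Ev\|_W\le C(\|v\|+J(v)^{1/2})$. If $\|v_h\|+J(v_h)$ is bounded, then along a subsequence $v_h\to s$ in $H^d$ and $Ev_h\rightharpoonup s$ in $W$. If also $J(v_h)\to0$, then $s\in\mathcal Q_d$.*

**Lemma A.4.** *Let scalar splines $v_h$ converge in $H^d$ to $s\in W$. Let $\varphi$ be smooth with compact support in the interior of $\Omega$. For $\beta\in I$,*
$$\varepsilon^{-1}\int\partial^\beta(v_h-s)\,\varphi\Psi_i\to\begin{cases}-\gamma_i\kappa_i\int\varphi\,\partial_i^{d_i+1}s&\text{if }\beta=m_ie_i,\\0&\text{otherwise.}\end{cases}$$

### A.2 The Hidden Regularizer (Theorem 4.2)

Let $f_h$ be the quasi-interpolant of $f$ of degrees $q_i$, and put
$$r=\mathcal F(v)-f_h,\qquad R_K(\xi)=r(x_K+h\xi).$$

*Step 1: an inverse inequality for the residual.* Write $P(\xi)=v(x_K+h\xi)$. On $K$, the function $f_h$ and each monomial of $F$ in the derivatives of $v$ are polynomials in $\xi$ of bounded degree. Hence
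$$R_K(\xi)=\sum_jc_j\big(x_K+h\xi,P(\xi)\big)\,P_j(\xi).$$
The $c_j$ form a fixed finite list of analytic functions, namely the coefficients of $F$ and the coordinate vectors of $\mathbb R^M$. The $P_j$ are scalar polynomials of bounded degree, and they absorb all negative powers of the $h_i$.

Now regard the $P_j$ as independent of $P$. The expression is linear in $(P_j)_j$, so we may normalize their joint coefficient vector to have length one. The remaining parameters satisfy
$$x_K,\ x_K+h\in\Omega,\qquad h_i\ge0,\qquad P(Q)\subset\mathcal K.$$
These conditions define a compact set when $\mathcal K$ is compact. When $\mathcal K=\mathbb R^N$, we absorb the powers of $v$ into the $P_j$ and omit $P$.

With $k=\max_iq_i$, Lemma A.1 gives
$$\|R_K\|_{C^k(Q)}\le C\|R_K\|_{L^2(Q)},$$
uniformly in $K$, $h$, $v$ and $f$. In particular, $R_K$ has Lipschitz constant at most $C_1\|R_K\|_\infty$. Set $\eta_0=1/(2C_1)$. Any $\eta_0$-dense set then contains a point where $|R_K|\ge\frac12\|R_K\|_\infty$. For either choice of $\nu$, we conclude that
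$$\|R_K\|_{C^k(Q)}\le C\|R_K\|_{L^2(\nu)}.$$
Summing over cells and applying (9) to $f$ yields
$$\sum_K|K|\,\|R_K\|_{C^k(Q)}^2\le C\Big(\mathcal L_p(v)+\sum_ih_i^{2q_i}\|\partial_i^{q_i}f\|^2\Big).\tag{11}$$
Together with (9), this bounds the first term of (5).

*Step 2: the jump identity.* Let $e\subset\Sigma_i$ be the common face of cells $K$ and $K'$. Every derivative of $v$ of order at most $d_i-1$ in $x_i$ is continuous across the relative interior of $e$.

Apply $\partial_i^{q_i-1}$ to $F(x,Dv)$. The result involves the derivatives $\partial_i^l\partial^\beta v$ with $l\le q_i-1$ and $\beta\in I$. Their order in $x_i$ reaches $d_i$ only when $l=q_i-1$ and $\beta=m_ie_i$. Since $q_i\ge2$, this derivative enters linearly, with the continuous coefficient $A_i(x,Dv)$. Also, $f_h$ is of class $C^{q_i-1}$ in $x_i$. Therefore
$$[\partial_i^{q_i-1}r]=A_i(x,Dv)\,[\partial_i^{d_i}v]\quad\text{on }e.$$
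The left side is bounded by $h_i^{1-q_i}(\|R_K\|_{C^k}+\|R_{K'}\|_{C^k})$, and $|e|=|K|/h_i$. Thus
$$h_i^{2q_i-1}\int_e\big|A_i[\partial_i^{d_i}v]\big|^2\le2|K|\big(\|R_K\|_{C^k}^2+\|R_{K'}\|_{C^k}^2\big).$$
Sum over faces and use (11). ∎

### A.3 Convergence (Theorem 4.5 and Corollary 4.6)

*Part 1.* Let $s\in\mathcal S_0$. The coefficient functionals of $\Pi$ are local, uniformly bounded and exact on constants. Each control point of $\Pi s$ is therefore within $o(1)$ of a value of $s$, uniformly. Hence $\Pi s\in V_h$ for small $\varepsilon$.

By Lemma A.2, $D\Pi s\to Ds$ uniformly, so
$$\|\mathcal F(\Pi s)-f\|_*\le C\|D(\Pi s-s)\|_*\le C\varepsilon.$$
Similarly, $\|\mathcal B(\Pi s-s)\|_Y\le C\varepsilon$. This part uses neither Assumption 4.3 nor Assumption 4.4.

*Part 2.* By (5), (6) and (4),
$$J(v_h)\le C,\qquad\mathcal F(v_h)\to f\text{ in }L^2,\qquad\mathcal Bv_h\to y.$$
We claim that $\|v_h\|$ is bounded. In case (a) this is immediate.

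In cases (b) and (c), suppose that $\|v_h\|\to\infty$ along a subsequence, and put $w_h=v_h/\|v_h\|$. Then $J(w_h)\to0$. By Lemma A.3, a further subsequence converges in $H^d$ to some $\pi\in\mathcal Q_d$ with $\|\pi\|=1$. Convergence in $H^d$ implies convergence in $H^m$ and uniform convergence. Since $\Pi g$ and $\mathcal Bv_h$ are bounded, we get $\pi|_\Gamma=0$ and $\mathcal B\pi=0$. In case (c) we also get $\mathcal F\pi=0$. This contradicts Assumption 4.4 and proves the claim.

Lemma A.3 now shows that every subsequence has a further subsequence converging in $H^d$ to some $s\in W$. We may assume that $Dv_h\to Ds$ almost everywhere, so $\mathcal F(s)=f$. Uniform convergence and $\Pi g\to g$ show that $s$ takes values in $\mathcal K$ and equals $g$ on $\Gamma$. Finally, $\mathcal Bs=y$. Hence $s\in\mathcal S$. ∎

*Proof of Corollary 4.6.* Include $\mu$ among the compact parameters in Step 1 of Section A.2. Then one value of $\eta_0$ serves for all $\mu$.

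The family $\{s_\mu\}$ is compact in $X$, so Part 1 holds uniformly in $\mu$. That is, $\mathcal L_\mu(\Pi s_\mu)\le C\varepsilon^2$, and for small $\varepsilon$ the control points lie in a compact subset of the interior of $\mathcal K$. On each mesh, these control points are continuous in $\mu$, and the loss is jointly continuous in $\mu$ and the control points. ReLU networks approximate continuous maps uniformly on compact sets (Leshno et al., 1993). This gives networks with loss $O(\varepsilon^2)$ uniformly in $\mu$.

Now let $G_h$ have expected loss $O(\varepsilon^2)$, and fix $\rho,\delta>0$. Consider the event
$$\mathcal L_\mu(G_h(\mu))\le\rho\varepsilon^2\quad\text{and}\quad\|G_h(\mu)-s_\mu\|_{H^d}>\delta.$$
By Part 2, each $\mu$ belongs to this event for only finitely many meshes. Its probability therefore tends to zero. By Markov's inequality, the first condition fails with probability at most $C/\rho$. Let $\rho\to\infty$. ∎

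### A.4 Selection (Theorem 4.7)

*Step 1: upper bound.* Let $s\in\mathcal S_0$. By Lemma A.2, $D(s-\Pi s)$ is $O(\varepsilon)$ in $L^2$ and $o(1)$ uniformly. Taylor's formula and (10) give
$$\varepsilon^{-1}(\mathcal F(\Pi s)-f)=-\sum_i\gamma_i\Psi_iA_i(x,Ds)\,\partial_i^{d_i+1}s+o(1)\quad\text{in }L^2.$$
Also, $\varepsilon^{-1}(s-\Pi s)$ is bounded in $H^m$ and tends to zero in $L^2$. It therefore converges weakly to zero in $H^m$, and its image under the compact map $\mathcal B$ tends to zero. By (8),
$$\varepsilon^{-2}\mathcal L(\Pi s)\to\mathcal E(s).\tag{12}$$

*Step 2: the oscillation of the residual.* Suppose that $\mathcal L(v_h)=O(\varepsilon^2)$. By Section A.3, we may pass to a subsequence with $v_h\to s\in\mathcal S$ in $H^d$ and $Ev_h\rightharpoonup s$ in $W$. Put $\rho_h=\varepsilon^{-1}(\mathcal F(v_h)-f)$. We claim that for every smooth, compactly supported $\mathbb R^M$-valued $\varphi$,
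$$\langle\rho_h,\varphi\Psi_i\rangle\to-\gamma_i\kappa_i\big\langle A_i(x,Ds)\,\partial_i^{d_i+1}s,\varphi\big\rangle.\tag{13}$$
For linear $\mathcal F$, this is Lemma A.4 with the coefficients absorbed into $\varphi$.

Otherwise the degrees are proportional, so $X=W$. Split $D(v_h-s)=e_h+e_h'$, where
$$e_h=D(Ev_h-s),\qquad e_h'=D(\Pi Ev_h-Ev_h).$$
The sequence $e_h$ converges weakly to zero in $H^q$, and hence uniformly. By Lemma A.2, $\|e_h'\|=O(\varepsilon)$ and $\|e_h'\|_\infty\to0$.

Let $a=F_z(x,Ds)$, which lies in $H^q$ by (S3). Write
$$\mathcal F(v_h)-f=a\,D(v_h-s)+N_h+N_h',$$
where
$$\begin{aligned}N_h&=F(x,Ds+e_h)-F(x,Ds)-ae_h,\\ N_h'&=F(x,Ds+e_h+e_h')-F(x,Ds+e_h)-ae_h'.\end{aligned}$$
The mean value theorem gives $\|N_h'\|=o(\varepsilon)$. Next,
$$N_h=\int_0^1(1-\tau)\,F_{zz}(x,Ds+\tau e_h)[e_h,e_h]\,d\tau,$$
so (S3) gives $\|N_h\|_{H^q}\le C\|e_h\|_\infty\|e_h\|_{H^q}\to0$.

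Integrating by parts $q_i$ times in $x_i$ shows that
$$|\langle w,\varphi\Psi_i\rangle|\le C_\varphi\,\varepsilon\|w\|_{H^q}\qquad(w\in H^q).\tag{14}$$
Hence neither $N_h$ nor $N_h'$ contributes to the limit in (13).

For the remaining term, let $\tilde a\in H^q$ be any coefficient. Apply (14) to $\tilde ae_h$ and the Cauchy–Schwarz inequality to $\tilde ae_h'$. This gives
$$\varepsilon^{-1}|\langle\tilde a\,D(v_h-s),\varphi\Psi_i\rangle|\le C\|\tilde a\|_{H^q},$$
uniformly in $h$. We may therefore approximate $a$ in $H^q$ by smooth coefficients and apply Lemma A.4. This proves (13).

*Step 3: lower bound.* For test functions $\varphi_i$, put $\Phi=\sum_i\varphi_i\Psi_i$. Then
$$\varepsilon^{-2}\mathcal L(v_h)\ge\|\rho_h\|^2\ge2\langle\rho_h,\Phi\rangle-\|\Phi\|^2.$$
By (8) and (13), the right side converges to
$$\sum_i\kappa_i\big(-2\gamma_i\langle A_i\partial_i^{d_i+1}s,\varphi_i\rangle-\|\varphi_i\|^2\big).$$
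Letting $\varphi_i\to-\gamma_iA_i\partial_i^{d_i+1}s$ in $L^2$ gives
$$\liminf\varepsilon^{-2}\mathcal L(v_h)\ge\mathcal E(s).\tag{15}$$

*Step 4: conclusion.* By (12), $\limsup\varepsilon^{-2}\inf\mathcal L\le\mathcal E_*$. If the lower limit is finite, apply (15) to near-minimizers along a subsequence attaining it. This shows that the lower limit is at least $\mathcal E_*$. The statement about limit points follows from Theorem 4.5 and (15).

If $\mathcal F$ is linear and $\mathcal K=\mathbb R^N$, then $\mathcal S$ is affine and $\mathcal E$ is quadratic. By the parallelogram law, the difference of two minimizers has zero energy. It lies in $\mathcal Q_d$ by Assumption 4.3, and it vanishes by Assumption 4.4. ∎

### A.5 Optimal Error (Theorem 4.8)

For small $\varepsilon$, all splines satisfy
$$\|v\|+J(v)^{1/2}\le C_0\,\varepsilon^{-1}\|Tv\|.\tag{16}$$
The bound on $J$ is (6) with $f=0$. If the bound on $\|v\|$ failed, scaling would give a subsequence with $\|Tv_h\|\le\varepsilon$ and $\|v_h\|\to\infty$. That contradicts Theorem 4.5 with zero data. In particular, $T$ is injective on splines, so $R_h$ is well defined and linear.

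Let $\|s\|_W\le1$ and $\|z-Ts\|\le\varepsilon$. By Lemma A.2 and minimality,
$$\|TR_hz-z\|\le\|T\Pi s-z\|\le C\varepsilon.$$
Hence $v=R_hz-\Pi s$ satisfies $\|Tv\|\le C\varepsilon$. By (16) and Lemma A.3, $w=Ev$ satisfies $\|w\|_W\le C$.

Since $v=\Pi w$, Lemma A.2 gives $\|w-v\|_{H^m}\le C\varepsilon$, and so $\|Tw\|\le C\varepsilon$. Therefore
$$|R_hz-s|_Z\le|w|_Z+|v-w|_Z+|\Pi s-s|_Z\le C\omega(\varepsilon)+C\varepsilon.$$
Scaling any fixed $w_0\in W$ with $|w_0|_Z>0$ shows that $\omega(\varepsilon)\ge c\varepsilon$. This proves the upper bound.

For the lower bound, let $w$ be admissible in the definition of $\omega(\varepsilon)$. The data $z=0$ are compatible with both $s=w$ and $s=-w$. Any reconstruction has error at least $|w|_Z$ for one of the two. ∎

### A.6 The Sharp Threshold (Theorem 4.9)

Here $q=d+1-m$, and we take $\varepsilon=\ell^{-q}$. The operator $P_\ell=R_hT$ reproduces splines, and $\|TP_\ell w\|\le\|Tw\|$. For large $\ell$, (16) gives
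$$\|P_\ell w\|\le C_0\ell^q\|Tw\|\le C\ell^q\|w\|_{H^m}.\tag{17}$$

By the Banach–Steinhaus theorem, it suffices to show that the norms of $P_\ell:H^\sigma\to L^2$ are unbounded. This claim becomes stronger as $\sigma$ increases, so we may assume that $m+1<\sigma<d+1$.

Suppose that the norms are bounded. Interpolation with (17) gives
$$\|P_\ell w\|\le C\ell^{q(1-\theta)}\|w\|_{H^{m+1}},\qquad\theta=\frac1{\sigma-m}>\frac1q.$$
The operator $\Pi$ is local, is bounded in the supremum norm, and reproduces $\mathcal Q_d$. Since $m+1\le d$, (S2) and scaling give the usual estimate $\|w-\Pi w\|_{H^{m+1}}\le C\ell^{1-q}\|w\|_W$. Thus
$$\|P_\ell w-\Pi w\|=\|P_\ell(w-\Pi w)\|\le C\ell^{1-q\theta}\|w\|_W.\tag{18}$$

Take $w_k$ as in the definition of severe ill-posedness. Choose positive numbers $\tau_k\ge\|Tw_k\|$ such that $\tau_k\|w_k\|_W^r\to0$ for all $r>0$. Let $\ell_k$ be the largest integer with $C_0\ell_k^q\tau_k\le\frac12$. Then $\ell_k$ is comparable to $\tau_k^{-1/q}$, so $\ell_k^{-\delta}\|w_k\|_W\to0$ for every $\delta>0$.

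On the mesh with $\ell_k$ cells, (17), (18) and Lemma A.2 give
$$1=\|w_k\|\le\|P_{\ell_k}w_k\|+\|P_{\ell_k}w_k-\Pi w_k\|+\|\Pi w_k-w_k\|\le\tfrac12+o(1).$$
This is a contradiction. ∎

### A.7 Examples (Corollaries 5.1 and 5.2)

*Advection.* Here $m=(1,1)$, $A_x=u$ and $A_t=1$, and the degrees are proportional. A polynomial in $x-ut$ that vanishes at $t=0$ is zero, so Assumption 4.4(c) holds.

The elements of $\mathcal S=\mathcal S_0$ have the form $U(x-ut)$, where $U\in H^{d+1}_{\mathrm{loc}}(-2u,1)$ and $U=s_0$ on $[0,1]$. Their energy is
$$\mathcal E=\int_{-2u}^1|U^{(d+1)}(\xi)|^2\,\varrho(\xi)\,d\xi$$
for a bounded weight $\varrho$ that is positive on $(-2u,1)$. The contribution of $[0,1]$ is fixed. The remainder vanishes exactly when $U$ is a polynomial of degree at most $d$ on $(-2u,0)$. Since $U$ is $C^d$ at $0$, this must be the Taylor polynomial. The resulting function belongs to $W$, and Theorem 4.7 applies. ∎

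*Navier–Stokes.* Part 1 of Theorem 4.5 gives $\mathcal L(w_h,p_h)=O(\varepsilon^2)$. On a velocity–pressure pair $(\zeta,\zeta')$, the leading coefficients act as
$$A_t(\zeta,\zeta')=(\zeta,0),\qquad A_{x_i}(\zeta,\zeta')=(-\mathrm{Re}^{-1}\zeta,0).$$
By (5), $J(w_h)$ is bounded and the residual tends to zero in $L^2$.

A polynomial vanishing on $O\times(0,t_1)$ is zero. The argument for case (b) in Section A.3, applied to the velocity alone, therefore bounds $\|w_h\|$. Along a subsequence, $w_h\to w$ in $H^d$ and uniformly. The momentum equation then shows that $\nabla p_h$ converges in $L^2$. By Poincaré's inequality, so does $p_h$ minus its spatial mean. Hence $w$ is a bounded, continuous solution with $\nabla w\in L^2$, and $w=w^*$ on $O\times(0,t_1)$.

By Kahane (1969), a bounded weak solution of the unforced Navier–Stokes equations on a cylinder, with square-integrable spatial gradient, is real analytic in the spatial variables in the interior for almost every time. The identity theorem gives $w=w^*$ on $\Omega$. The equation then identifies the limit of $\nabla p_h$ as $\nabla p^*$. These limits do not depend on the subsequence. ∎

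## B Proof of Supporting Lemmas

### B.1 Proof of Lemma A.1

We use the curve selection lemma (Łojasiewicz, 1965). It states that if $p$ lies in the closure of a semianalytic set $Z$, there is a real analytic curve $c$ on $(-1,1)$ with $c(0)=p$ and $c((0,1))\subset Z$.

Choose an open set $U\supset\Lambda$ such that $R$ is analytic near $Q\times U$, and an integer $k'>k+n/2$. The functions
$$\alpha(\lambda)=\|R_\lambda\|_{H^{k'}(Q)}^2,\qquad\alpha_0(\lambda)=\|R_\lambda\|_{L^2(Q)}^2$$
are analytic on $U$. By Sobolev embedding, it suffices to prove that $\alpha\le C\alpha_0$ on $\Lambda$.

If this fails, then by compactness the semianalytic set
$$Z=\{(\lambda,t)\in U\times\mathbb R:t>0,\ t\,\alpha(\lambda)>\alpha_0(\lambda)\}$$
has a point $(\lambda_0,0)$ in its closure, with $\lambda_0\in\Lambda$. Let $(\lambda(\tau),t(\tau))$ be a curve given by the selection lemma.

Since $\alpha>0$ on $Z$, the analytic function $R_{\lambda(\tau)}(\xi)$ is not identically zero. Its Taylor expansion in $\tau$ therefore has a first nonzero term:
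$$R_{\lambda(\tau)}=\tau^jR^{(j)}+O(\tau^{j+1})\quad\text{in }H^{k'}(Q),\qquad R^{(j)}\ne0.$$
As $\tau\downarrow0$,
$$t(\tau)>\frac{\alpha_0(\lambda(\tau))}{\alpha(\lambda(\tau))}\to\frac{\|R^{(j)}\|_{L^2(Q)}^2}{\|R^{(j)}\|_{H^{k'}(Q)}^2}>0.$$
This contradicts $t(0)=0$. ∎

### B.2 Proof of Lemma A.2

Let $\tilde K$ be the box formed by the cells within $d_i$ cells of $K$ in each direction $i$.

*Commuting with derivatives.* In one variable, for $k\le d$, define $\Pi^{(k)}\phi=\partial^k\Pi\Phi$, where $\Phi$ is any $k$-fold primitive of $\phi$. This is well defined because $\Pi$ reproduces polynomials of degree $d$. Choose $\Phi$ with its derivatives of order less than $k$ vanishing at a point of $K$. Then
$$\|\Pi^{(k)}\phi\|_{L^\infty(K)}\le Ch^{-k}\|\Phi\|_{L^\infty(\tilde K)}\le C\|\phi\|_{L^\infty(\tilde K)}.$$
So each value of $\Pi^{(k)}\phi$ on $K$ is an integral of $\phi$ against a measure on $\tilde K$ of uniformly bounded variation. Moreover, $\Pi^{(k)}$ reproduces polynomials of degree $d-k$.

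The tensor product $\Pi^{(\beta)}=\bigotimes_i\Pi_i^{(\beta_i)}$ inherits these properties. The identity $\partial^\beta\Pi w=\Pi^{(\beta)}\partial^\beta w$ holds for polynomials, and by density it holds on $X$.

*Error bounds.* For $\beta\in I$ we have $d_i-\beta_i\ge q_i-1$. Apply (S2) on $\tilde K$, after scaling each variable by $h_i$:
$$\|\partial^\beta(w-\Pi w)\|_{L^\infty(K)}\le C|K|^{-1/2}\sum_ih_i^{q_i}\|\partial_i^{q_i}\partial^\beta w\|_{L^2(\tilde K)}.$$
Squaring and summing gives (9). The same argument applies with $\beta=0$ and degrees $q_i$. On balanced meshes, $|K|$ is comparable to $\varepsilon^{\sum_i1/q_i}$. This gives the uniform bound with $\vartheta=1-\frac12\sum_i1/q_i>0$.

*Asymptotics.* By (9) and (S4), it suffices to prove (10) for smooth $w$. Put $\phi=\partial^\beta w$.

If $\beta_j<m_j$, then $\Pi_j^{(\beta_j)}$ reproduces polynomials of degree $q_j$. Hence $\phi-\Pi_j^{(\beta_j)}\phi=O(h_j^{q_j+1})=o(\varepsilon)$ uniformly. The factors of $\Pi^{(\beta)}$ commute and are uniformly bounded, so each such factor can be dropped at a cost $o(\varepsilon)$. This proves the second case of (10) and reduces the first to one variable.

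In one variable, let $p(t)=t^{d+1}/(d+1)!$ and $\rho=p-\Pi p$. Away from a fixed number of end cells, $\Pi$ commutes with translation by $h$. Since $p(\cdot+h)-p$ has degree $d$, the function $\rho$ is $h$-periodic there. It is of class $C^{d-1}$, and $\rho^{(d+1)}=1$ on each cell.

It follows that $\rho-h^{d+1}\psi_{d+1}((t-a)/h)$ is a spline of degree $d$ whose period is one cell. Such a spline is constant. Indeed, its $d$th derivative is constant with mean zero, hence zero, and the argument repeats down to the first derivative. Differentiating $m\ge1$ times gives
$$(\mathrm{Id}-\Pi^{(m)})(t^q/q!)=h^q\psi_q((t-a)/h).$$
Taylor expansion of $\phi$ now yields, away from the end cells,
$$\phi-\Pi^{(m)}\phi=h^q\psi_q((t-a)/h)\,\phi^{(q)}+O(h^{q+1}).$$
The end cells have total measure $O(h)$, and the error on them is $O(h^q)$. They contribute $o(\varepsilon)$ in $L^2$. ∎

### B.3 Proof of Lemma A.3

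In one variable, choose a smooth function $\chi$ that equals $0$ for $\tau\le-1/(2d)$ and $1$ for $\tau\ge1/(2d)$. Put $\eta(\tau)=(\chi(\tau)-\mathbf 1_{\tau>0})\,\tau^d/d!$. With $t_j$ denoting the interior knots, define
$$Ev(t)=v(t)+\sum_j[v^{(d)}](t_j)\,h^d\,\eta\big((t-t_j)/h\big).$$
Near $t_j$, the spline $v$ is a polynomial of degree at most $d$ plus $[v^{(d)}](t_j)(t-t_j)_+^d/d!$. The added term replaces the sharp cutoff in this truncated power by $\chi$, so $Ev$ is smooth. The added term also vanishes at every node of $\Pi$, so $\Pi Ev=v$.

Scaling gives
$$\|(Ev)^{(d+1)}\|\le CJ(v)^{1/2},\qquad\|(Ev-v)^{(l)}\|\le Ch^{d+1-l}J(v)^{1/2}\quad(0\le l\le d).\tag{19}$$
The polynomial inverse inequality gives $h^{d+1}J(v)^{1/2}\le C\|v\|$. Hence $E$ is uniformly bounded on splines in $L^2$.

In several variables, let $E=E_1\cdots E_n$, where $E_i$ acts in $x_i$. The factors commute and are bounded in $L^2$. Therefore $\Pi Ev=v$ and
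$$\|\partial_i^{d_i+1}Ev\|\le CJ_i(v)^{1/2},\qquad\|Ev-v\|\le C\sum_ih_i^{d_i+1}J_i(v)^{1/2}.$$
This proves the first assertion.

If $\|v_h\|+J(v_h)$ is bounded, then along a subsequence $Ev_h\rightharpoonup s$ in $W$. By (S1) and the bounds above, both $v_h$ and $E_iv_h$ converge to $s$ in $L^2$. Since $\partial_i^{d_i+1}(E_iv_h-s)$ is bounded in $L^2$, interpolation in $x_i$ gives $\partial_i^{d_i}E_iv_h\to\partial_i^{d_i}s$. By (19), $\partial_i^{d_i}v_h$ has the same limit. Thus $v_h\to s$ in $H^d$.

If $J(v_h)\to0$, then $\partial_i^{d_i+1}s=0$ for every $i$, so $s\in\mathcal Q_d$. ∎

### B.4 Proof of Lemma A.4

Since $\Psi_i$ depends only on $x_i$, derivatives in the other directions can be moved onto $\varphi$. Recall that $\beta_i=m_i$ only for $\beta=m_ie_i$. It therefore suffices to treat $\beta=ke_i$ with $k\le m_i$.

Drop the index $i$, and put $\Theta(x)=\psi_{2q}((x_i-a)/h)$. Then $\Psi=h^q\partial^q\Theta$, so
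$$h^{-q}\int\partial^k(v_h-s)\,\varphi\Psi=(-1)^q\big\langle\partial^q\big(\varphi\,\partial^k(v_h-s)\big),\Theta\big\rangle.$$
Expand the right side by the Leibniz rule. Every term with at most $d$ derivatives on $v_h-s$ tends to zero, because $v_h\to s$ in $H^d$ and $\Theta$ is bounded. Since $m+q=d+1$, this covers all terms when $k<m$.

When $k=m$, the one remaining term is
$$(-1)^q\big\langle\varphi\,\partial^{d+1}(v_h-s),\Theta\big\rangle.$$
The part involving $s$ tends to zero, because $\Theta\rightharpoonup0$ in $L^2$. The distribution $\partial^{d+1}v_h$ is a measure supported on the knot hyperplanes, where $\Theta=\psi_{2q}(0)$. Therefore
$$\langle\varphi\,\partial^{d+1}v_h,\Theta\rangle=-\psi_{2q}(0)\int\partial^dv_h\,\partial\varphi\to\psi_{2q}(0)\int\varphi\,\partial^{d+1}s.$$
The lemma follows from $(-1)^q\psi_{2q}(0)=-\kappa$ and $h^q/\varepsilon\to\gamma$. ∎
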